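# A Short Convergence Proof for Greedy Frank-Wolfe Exemplar Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the convergence theorem of Cheng, Askari, Ramchandran and El Ghaoui for Frank-Wolfe Sparse Representation (FWSR), a greedy method for choosing exemplars among $n$ data points. The theorem gives a linear rate when the group lasso radius $\beta$ exceeds $n$, and a sublinear rate otherwise. We derive both rates from one three-line inequality, obtained by replacing the residual $R$ with its inverse $R/\|R\|^2$ in the unit sphere. The proof is self-contained and gives explicit constants. It needs no step size computation, no interior ball and no nonlinear recurrence.

## 1 Introduction

### 1.1 Overview

A large data set can often be summarized by a few of its own points, called exemplars. Cheng et al. [4] find such points by regressing the data matrix on itself over a group lasso ball. Their algorithm, FWSR, is the Frank-Wolfe method [8] with exact line search, and it adds at most one exemplar per step. Their main theorem shows that it converges linearly when the ball is large enough, even if the objective is not strongly convex.

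Their proof computes the optimal step and shows that it is never clipped. It then finds a ball in the image of the feasible set by the open mapping theorem, and reduces the error to a logistic recurrence solved in [2]. The sublinear case is quoted from [8].

We track the inverted residual instead. Its squared length is the reciprocal of the error, and it obeys an affine recurrence from which the bound can be read off.

### 1.2 Paper contribution

In this work, we

1. Prove one inequality that holds for every $\beta$ and every step, clipped or not.
2. Deduce both halves of the theorem from it, with explicit constants.
3. Replace the interior ball by the fact that the trace of an $n\times n$ matrix is at most $n$ times its largest row norm.

## 2 Related Literature

Guélat and Marcotte [9] proved linear convergence of Frank-Wolfe for a strongly convex objective with an interior minimizer. Beck and Teboulle [1] treated consistent least squares problems under Slater's condition, which covers the qualitative linear rate considered here. Bounds with a geometric and a linear term together in the denominator come from Campbell and Broderick [2], whose argument is followed in [4].

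The shortest earlier arguments we know concern von Neumann's algorithm, which is Frank-Wolfe for the point of least norm in a convex hull. Dantzig [6] proved its $O(1/t)$ rate, and the reciprocal squared residual is the usual potential in that analysis. Epelman and Freund [7] proved its linear rate. Ramdas and Peña [12, Propositions 3 and 7] gave a brief geometric proof of the linear rate that allows rank-deficient data. We compare with this route in Section 4.3.

Our ingredients have precedents. Inversion is the standard correspondence between points of least norm and separators of maximum margin. The argument in Lemma 1 is essentially the one behind Li and Long's mistake bound for their online classifier ROMMA [10]. We have not seen it used to derive Frank-Wolfe rates. Bounding the largest correlation from below by a singular value is standard in matching pursuit. Cherfaoui et al. [5, Appendix B] combine that bound with Hölder's inequality to analyze Frank-Wolfe on the $\ell_1$ ball. They apply Hölder's inequality to the iterate, whose norm must then be controlled, whereas we apply it to the fixed target.

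Slow convergence toward a boundary solution goes back to Canon and Cullum [3] and Wolfe [13]. Appendix B adapts their zigzag argument to FWSR. No result cited in this section is assumed in our proofs.

## 3 Problem Formulation

### 3.1 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $X^{(i)}$ for row $i$ of $X$. The matrix $A$ has the $n$ data points as its columns. In [4] it has been centered and extended by a row $\eta\mathbf 1^\top$. Here it may be any nonzero real matrix, the case $A=0$ being trivial. Let $K=A^\top A$, let $\lambda=\lambda_{\max}(K)$, and let $\mu$ be the smallest positive eigenvalue of $K$.

### 3.2 Objective

For $\beta>0$, the problem is

$$
f^*=\min_{X\in\mathcal M}f(X),\qquad f(X)=\|AX-A\|^2,\qquad
\mathcal M=\Big\{X\in\mathbb R^{n\times n}:\sum_{i=1}^n\|X^{(i)}\|_2\le\beta\Big\}.
$$

The exemplars are the data points indexed by the nonzero rows of $X$.

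## 4 Contributions

### 4.1 Algorithm Description

FWSR [4, Algorithm 1] starts at $X_0=0$ and repeats three operations.

1. **Gradient.** With the residual $R_t=A-AX_t$, the gradient is $-2A^\top R_t$.
2. **Linear minimization oracle.** Form $S_t$ from $A^\top R_t$ by rescaling a longest row to length $\beta$ and setting the other rows to zero. By Cauchy-Schwarz, $S_t$ maximizes $\langle R_t,AS\rangle$ over $S\in\mathcal M$.
3. **Line search.** Let $X_{t+1}=X_t+\gamma_t(S_t-X_t)$, where $\gamma_t\in[0,1]$ minimizes $f$ on this segment. The clipped quotient in [4] is the closed form of this minimizer.

The run stops when enough rows are nonzero or the Frank-Wolfe gap is small, and in particular when the gradient vanishes. Our bounds hold for every iterate produced, however ties are broken.

### 4.2 Convergence Rate

Write $f_t=f(X_t)$ and $L=2\sqrt\lambda\,\max\{\beta,\sqrt n\}$. The following is Theorem 1 of [4] with its constants made explicit.

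**Theorem 1.** *(a) Let $\beta>n$, and set*

$$
\rho=\frac{(\beta-n)^2\mu}{4n\beta^2\lambda},\qquad \nu=(1+\rho)^{-1/2}\in(0,1),\qquad C=\frac1\nu .
$$

*Then for all $t\ge0$,*

$$
\|AX_t-A\|^2\le\frac{4\beta^2\lambda}{(1+\rho)^t+t}
=\frac{4\beta^2C^2\lambda_{\max}(K)\,\nu^2}{C^2\nu^{2-2t}+t}. \tag{1}
$$

*In particular, the convergence is linear.*

*(b) For every $\beta>0$, including $\beta\le n$, we have $f_t-f^*\le4L^2/t$ for all $t\ge1$.*

The proof is in Appendix A. Appendix B, which the proof does not use, shows that linear convergence can fail for $\beta\le n$.

**Remark 1.** The shorter argument loses nothing in the constants. The proof in [4] takes an unspecified $r>0$ such that $A+rR_t/\|R_t\|\in A\mathcal M$ for all $t$. It obtains the right side of (1) with $\nu^2=1-r^2/(CL)^2$, for $C$ large enough that $C\nu\ge1$.

In the notation of Appendix A, any such $r$ gives $-\langle Y,V\rangle\ge r\|Y\|$, and hence $r\le L$. Using this in place of (3) and (4) yields $f_t\le L^2/((1+r^2/L^2)^t+t)$. This is at least as strong as their bound $L^2/(\nu^{-2t}+t/(C\nu)^2)$, because their $\nu^{-2}$ equals $1+r^2/(C\nu L)^2$.

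**Remark 2.** The same proof gives a linear rate for smaller radii when $A$ has low rank. Let $P$ be the orthogonal projector onto the row space of $A$. Then $AP=A$, and

$$
\sum_i\|P^{(i)}\|_2\le\sqrt n\,\|P\|=\sqrt{n\operatorname{rank}A}=:b .
$$

In (3) we may therefore use $\operatorname{tr}G=\langle G,P\rangle\le bm$. So (1) holds for every $\beta>b$, with $(\beta-b)^2$ replacing $(\beta-n)^2$ in $\rho$.

### 4.3 Comparison of Proofs

Table 1 lists what a proof of the whole theorem must do. The middle route is the shortest we can assemble from earlier work.

| Task | Cheng et al. [4] | Shortest earlier route | This paper |
|---|---|---|---|
| Progress in one step | Step formula and a lemma excluding clipping | Planar angle argument [12, Prop. 7] | Lemma 1 |
| Use of $\beta>n$ | Interior ball, by the open mapping theorem | Interior ball in the image, converted to a margin [12, Prop. 3] | The one-line bounds (3) and (4) |
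| The term $+t$ | Logistic lemma of [2] and two range checks | A second estimate [6], or a larger $C$ | The constant $1$ in Lemma 1 |
| The case $\beta\le n$ | Quoted from [8] | Descent lemma and induction with steps $2/(t+2)$ [11, Thm. 4.4] | Lemma 1 again |

*Table 1: The ingredients of three proofs of Theorem 1.*

If a positive margin is given and only geometric decay is wanted, the argument of [12] is about as short as Lemma 1. The saving is in the full theorem. One inequality supplies the geometric term, the term $+t$ and the sublinear case, and the geometry of the set $A\mathcal M$ is never examined.

## 5 Conclusion

We proved the convergence theorem for FWSR by following the inverted residual. For $\beta>n$, the quantity $u_t=4\beta^2\lambda/f_t$ satisfies $u_{t+1}\ge(1+\rho)u_t+1$, which accounts for both terms in the denominator of (1). The inequality behind this recurrence also gives the $O(1/t)$ rate for every radius.

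---

# Supplementary material

## Appendix A: Convergence Proof

### A.1 Prerequisites

Fix a step $t$, and put $R=R_t$, $R'=R_{t+1}$ and $V=A-AS_t$. By the line search, $R'$ is the point of the segment $[R,V]$ nearest the origin. Also $\|V\|\le L$, because $\|A\|\le\sqrt{n\lambda}\le L/2$ and $\|AS_t\|\le\beta\sqrt\lambda\le L/2$.

**Lemma 1.** *Suppose $R'\ne0$, and let $Y=R/\|R\|^2$ and $Y'=R'/\|R'\|^2$. Then*

$$
1-\langle Y,V\rangle\;\le\;L\sqrt{\|Y'\|^2-\|Y\|^2}\;=\;L\sqrt{\frac1{f_{t+1}}-\frac1{f_t}}. \tag{2}
$$

*Proof.* As $R'$ is the nearest point, every $Z\in[R,V]$ satisfies $\langle R',Z-R'\rangle\ge0$, that is, $\langle Y',Z\rangle\ge1$.

Taking $Z=R$ gives $\langle Y',Y\rangle\ge\|Y\|^2$, and hence $\|Y'-Y\|^2\le\|Y'\|^2-\|Y\|^2$.

Taking $Z=V$ gives $1-\langle Y,V\rangle\le\langle Y'-Y,V\rangle\le L\|Y'-Y\|$. ∎

### A.2 Main Proof

Both bounds are trivial at an optimal iterate (in part (a), $I\in\mathcal M$, so $f^*=0$). Since $f_t$ is nonincreasing, we need only consider steps with $f_{t+1}>f^*$. Lemma 1 applies to all of them.

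**Part (a).** Let $G=A^\top Y$, and let $m$ be the largest norm of a row of $G$. Since $G$ is a positive multiple of $A^\top R$, the oracle gives $\langle G,S_t\rangle=\beta m$. Each diagonal entry of $G$ is at most $m$, so

$$
-\langle Y,V\rangle=\beta m-\operatorname{tr}G\ge(\beta-n)m. \tag{3}
$$

The columns of $Y=A(I-X_t)/f_t$ lie in the range of $A$, on which $AA^\top\succeq\mu I$. Therefore

$$
nm^2\ge\|A^\top Y\|^2\ge\mu\|Y\|^2=\mu/f_t. \tag{4}
$$

Here $L^2=4\beta^2\lambda$. Put $u_t=L^2/f_t$. Substituting (3) into (2), squaring, and using (4) gives

$$
u_{t+1}-u_t\ge\big(1+(\beta-n)m\big)^2\ge1+(\beta-n)^2m^2\ge1+\rho u_t .
$$

Since $u_0=L^2/\|A\|^2\ge4$, induction gives $u_t\ge(1+\rho)^t+t$. This is (1).

**Part (b).** Put $h_t=f_t-f^*$, and let $R^*$ be the residual of a minimizer. The oracle gives $\langle R,V\rangle\le\langle R,R^*\rangle\le(f_t+f^*)/2$. So the left side of (2) is at least $h_t/(2f_t)$. The ratio $f_t/h_t=1+f^*/h_t$ is nondecreasing in $t$, and therefore

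$$
\frac1{h_{t+1}}-\frac1{h_t}
=\frac{f_tf_{t+1}}{h_th_{t+1}}\Big(\frac1{f_{t+1}}-\frac1{f_t}\Big)
\ge\frac{f_t^2}{h_t^2}\cdot\frac{h_t^2}{4L^2f_t^2}=\frac1{4L^2}.
$$

Summing over the steps gives $1/h_t\ge t/(4L^2)$. ∎

*Indexing.* The pseudocode in [4] starts its counter at $1$, so its initial zero matrix may be read as $X_1$. Theorem 1 holds unchanged under that reading. The base cases become $u_1\ge4\ge(1+\rho)+1$, which holds as $\rho\le1$, and $h_1\le\|A\|^2\le4L^2$.

## Appendix B: Failure of Linear Convergence for $\beta\le n$

The centered data $I-\mathbf 1\mathbf 1^\top/n$, extended by the row $n^{-1/2}\mathbf 1^\top$, have $K=I$. The following instance is therefore compatible with the preprocessing in [4].

**Claim 1.** *Let $K=I$ and $1<\beta\le n$, and run FWSR without early stopping. Then $\sum_t\sqrt{f_t-f^*}=\infty$. In particular, the convergence is not linear.*

*Proof.* Here $f(X)=\|X-I\|^2$. Let $X^*=(\beta/n)I\in\mathcal M$, and let $\sigma(X)=\beta-\operatorname{tr}X$, which is nonnegative on $\mathcal M$. Expanding gives

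$$
f(X)-f(X^*)=\|X-X^*\|^2+2(1-\beta/n)\,\sigma(X).
$$

Hence $X^*$ is optimal, and $\|X_t-X^*\|\le\sqrt{h_t}$ with $h_t=f_t-f^*$.

The first step gives $X_1=e_je_j^\top$ for some $j$, so $f_1=n-1$ and $\sigma(X_1)=\beta-1$. Every $S_t$ has a single nonzero row, of length $\beta$, so $f(S_t)\ge n-1+(\beta-1)^2>f_1$. For $t\ge1$ we have $f_t\le f_1$. It follows that $\gamma_t<1$ and, by the triangle inequality,

$$
\|S_t-X_t\|\ge c:=\sqrt{n-1+(\beta-1)^2}-\sqrt{n-1}>0 .
$$

Since $\sigma$ is affine and $\sigma(S_t)\ge0$,

$$
\sigma(X_t)\ge(\beta-1)\prod_{s=1}^{t-1}(1-\gamma_s)>0. \tag{5}
$$

As $\sigma(X^*)=0$, no iterate is optimal and the run is infinite.

Suppose $\sum_t\sqrt{h_t}<\infty$. For $t\ge1$ we have $c\gamma_t\le\|X_{t+1}-X_t\|\le2\sqrt{h_t}$, so $\sum_t\gamma_t<\infty$. The product in (5) then stays bounded away from zero. But $X_t\to X^*$ forces $\sigma(X_t)\to0$, a contradiction. ∎
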